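# Convex-concave links are no harder than linear ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for generalized linear bandits usually contain the ratio of the largest to the smallest slope of the link, which is exponentially large for the sigmoid. Zimmert and Szepesvári suggested that convex-concave links should nevertheless be as easy as the linear link. We prove this up to an absolute constant, for arbitrary symmetric arm sets that may change adversarially. A noisy ellipsoid method with $O(d^2)$ work per update has regret $O(d\sqrt{T\log(kRT)})$ for bounded rewards and $T\le e^d$, where $k$ is the Lipschitz constant of the link and $R$ bounds the parameter. The linear link already forces this rate. The method needs no lower bound on the slope and adapts to unknown noise variances. For concave links it works on all arm sets. For other links it pays a one-sided ratio of secants, and we show that such a ratio cannot be avoided.

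## 1 Introduction

In a linear bandit, an agent repeatedly picks an arm $x\in\mathbb R^d$ and receives a noisy reward with mean $x^T\theta_*$. A generalized linear bandit (GLB) replaces this mean by $\mu(x^T\theta_*)$, where the link $\mu$ is non-decreasing. The classical analysis [2] treats the link as a distortion of the linear model. It multiplies the linear regret bound by $\kappa=\max\dot\mu/\min\dot\mu$, which for the sigmoid is exponential in $\|\theta_*\|$.

Zimmert and Szepesvári [1] showed that some such price is real: a link that is flat and then rises forces regret $T^{(d+1)/(d+3)}$. They asked which links are safe to use. For symmetric convex-concave links they sketched a $\sqrt T$ bound on the unit ball, with $\|\theta_*\|$ known and the constants unspecified. They closed with the hope that these links are never worse than the linear one, constants included.

We confirm this up to an absolute factor, for all symmetric arm sets. The main tool is a new way to update a confidence ellipsoid. The usual update adds an amount of curvature justified by a lower bound on the slope. Ours adds the amount by which the *observed reward* falls short of an optimistic forecast. This amount is noisy and can be negative, but its mean dominates the regret. The log-determinant of the ellipsoid therefore keeps a running total of the regret, and no slope is ever inverted.

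## 2 Problem setting and existing results

In round $t\le T$ the agent sees a compact, non-empty subset $\mathcal X_t$ of the Euclidean unit ball. The set may depend on the past and on the unknown parameter $\theta_*$, where $\|\theta_*\|\le R$. The agent picks $x_t\in\mathcal X_t$ and observes
$$Y_t=\mu(y_t)+\xi_t,\qquad y_t=x_t^T\theta_*.$$
The link $\mu:\mathbb R\to[-1,1]$ is known and non-decreasing. Write $\mathbb E_t$ for expectation given everything that precedes $Y_t$. We assume $\mathbb E_t\xi_t=0$. The variances $\sigma_t^2=\mathbb E_t\xi_t^2$ are unknown. With $y_t^*=\max_{x\in\mathcal X_t}x^T\theta_*$, define
$$\mathrm{Reg}_t=\mu(y_t^*)-\mu(y_t),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\mathrm{Reg}_t.$$
The letters $c,C$ denote positive absolute constants.

An arm set is *symmetric* if $\mathcal X_t=-\mathcal X_t$. It need not be convex. Balls, cubes, sets of pairwise differences and binary decisions $\{x,-x\}$ are examples. A link is *convex-concave* if it is odd and its restriction to $[0,\infty)$ is concave. After centering, this covers the logistic, probit, clipped linear and sign links.

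For an odd link, let $\Lambda_n(\mu)$ be the smallest $\Lambda\ge1$ such that
$$\mu(a+nh)-\mu(a)\le \Lambda\, n\,\big(\mu(a+h)-\mu(a)\big)\qquad\text{for all }a\ge0,\ h>0,\tag{1}$$
and $\infty$ if there is none. This quantity charges only for increases of the slope on $[0,\infty)$. Every convex-concave link has $\Lambda_n=1$.

**Linear links.** Optimism gives regret $O(d\sqrt T\log T)$ [4]. For changing arm sets, $\Omega(d\sqrt{T\log T})$ is necessary [5], and this is attained up to iterated logarithms [6]. For a fixed arm set, $O(d\sqrt T)$ is possible [7]. Unknown variances are treated in [8].

**Logistic and self-concordant links.** The works [9–12] move $\kappa$ from the leading term into an additive term of order up to $\kappa d^2$. They rely on the noise variance being proportional to $\dot\mu$. The additive term is known to be free of $\kappa$ in special cases such as the ball [10]. Dong, Ma and Van Roy [13] give $\kappa$-free Bayesian bounds under a geometric condition. They also show that such bounds fail on general arm sets, so some assumption like symmetry is needed.

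**Other links.** For concave ridge rewards on a fixed convex set, $\tilde O(d\sqrt T)$ regret is known non-constructively [14]. With monotone links, Thompson sampling has Bayesian regret $\tilde O(d^{5/2}\sqrt T)$ in that setting [15]. Both results allow an unknown link. General monotone links on the ball are studied in [16], and finite differences replace derivatives in [17]. We know of no earlier $\kappa$-free frequentist $\tilde O(d\sqrt T)$ bound for the sigmoid on all symmetric arm sets.

## 3 Lower bounds

We first fix the benchmark set by the linear link. Next we show that the ratio in (1) is a real cost. Finally we show that the estimator of [2] cannot reach the benchmark.

### 3.1 Algorithm independent bounds

The first bound adds the dependence on $kR$ to the rate of Li, Wang and Zhou [5]. The idea of stacking problems at successively finer scales is theirs.

**Theorem 1.** *Let $d\ge2$, $kR\ge1$ and $T\ge\max\{256,\ d^4\log^2(kRT)\}$. For every algorithm there is a problem with symmetric arm sets, standard Gaussian noise and linear mean rewards $kx^T\theta_*\in[-1,1]$ on which*
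$$\mathbb E\,\mathrm{Reg}(T)\ge \tfrac1{120}\,d\sqrt{T\log(kRT)}.$$

*Proof.* Put $d'=d-1$, $J=\lfloor\log_4(kRT^{1/4})\rfloor$, $N=\lfloor T/J\rfloor$ and $\epsilon=1/(4\sqrt N)$. The assumptions give
$$\tfrac1{12}\log(kRT)\le J\le\log(kRT),\qquad N\ge \frac T{2J},\qquad 2d'\epsilon\le T^{-1/4}.$$
Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\{\pm1\}^{d'}$. Set $\vartheta_j=\sum_{l\le j}4^{-l}\omega_l$ and $\theta_*=\frac R{\sqrt2}(\vartheta_J/\sqrt{d'},1)$.

Use $J$ stages of $N$ rounds, and offer $\{0\}$ in any remaining rounds. The arms of stage $j$ are
$$x(v)=\frac{\sqrt2\,4^j\epsilon}{kR}\big(\sqrt{d'}\,v,\,-v^T\vartheta_{j-1}\big),\qquad v\in\{\pm1\}^{d'}.$$
Their norm is at most $2d'\epsilon4^J/(kR)\le1$. Their mean is
$$\epsilon\sum_i v_i\sum_{l\ge j}4^{j-l}\omega_{l,i}\in[-1,1].$$
Each coordinate with $v_i\ne\omega_{j,i}$ therefore costs at least $4\epsilon/3$.

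Flipping $\omega_{j,i}$ leaves the arm sets of the stages $l\le j$ unchanged and moves their means by $2\epsilon4^{l-j}$. The KL divergence between the two histories up to the end of stage $j$ is at most $2N\epsilon^2\cdot\frac{16}{15}=\frac2{15}$. By Pinsker's inequality, $v_i\neq\omega_{j,i}$ has probability at least $1/4$ in each round of stage $j$. The average regret is thus at least $JNd'\epsilon/3=Jd'\sqrt N/12$, which gives the claim. □

The second bound starts from the hidden cap of [1]. The environment additionally withdraws each direction in which the agent succeeds.

**Theorem 2.** *Let $\mu$ be odd, $a\ge0$, $h>0$, and let $n,T\ge2$ be integers. Put $\gamma=\mu(a+h)-\mu(a)$ and $\Delta=\mu(a+nh)-\mu(a+h)$. Assume*
$$1000\,n^2\log T\le d\le T,\qquad \gamma^2T\le d/8,\qquad R\ge a+3nh.$$
*For every algorithm there is a problem with symmetric arm sets and standard Gaussian noise on which $\mathrm{Reg}(T)\ge\Delta T/2$ with probability at least $1/2$.*

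**Corollary 2.1.** *Suppose also that $d\le4000n^2\log T$, that $\gamma^2T\ge d/16$, and that $\mu(a+nh)-\mu(a)=\Lambda n\gamma$ with $\Lambda\ge1$. Then this regret is at least $c\Lambda d\sqrt{T/\log T}$.*

*Proof.* Let $d'=d-1$, $b=a+h/2$ and $R_0=b+2nh$. Draw $\omega$ uniformly from the unit sphere of $\mathbb R^{d'}$ and set $\theta_*=\sqrt{R_0}(\sqrt b,\sqrt{2nh}\,\omega)$. The arms in round $t$ are
$$\pm R_0^{-1/2}\big(\sqrt b,\sqrt{2nh}\,v\big),\qquad v\in E_t,\ \|v\|=1,$$
where $E_1=\mathbb R^{d'}$. Their inner products with $\theta_*$ are $\pm(b+2nh\,v^T\omega)$.

Call round $t$ a *hit* if $|v_t^T\omega|>1/(4n)$. After a hit put $E_{t+1}=E_t\cap v_t^\perp$, and otherwise put $E_{t+1}=E_t$. The hit directions are orthonormal, so there are at most $J=16n^2$ of them. In all other rounds $|y_t|\in[a,a+h]$.

Let $A$ be the event that the projection of $\omega$ onto the span of the hit directions has squared length above $3/4$. Outside $A$, we have $y_t^*\ge b+nh$ in every round. The regret is then at least $\Delta(T-J)\ge\Delta T/2$.

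To bound $\mathbb P(A)$, define a second law $\tilde{\mathbb P}$. Under it, the set of rounds treated as hits is drawn in advance, independently of $\omega$ and uniformly among the at most $(T+1)^J$ sets of size at most $J$. Rewards are Gaussian with unit variance and mean $\pm\mu(a)$, according to the sign of the arm. The likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ is the number of these sets times a product of Gaussian ratios. Hence
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log 2\le J\log(T+1)+2J+\tfrac12\gamma^2T+\log2\le d'/8 .$$

Under $\tilde{\mathbb P}$ the span is independent of $\omega$ and has some dimension $j\le J\le d'/4$. Given the span, $A$ has the probability of the event $\chi^2_j>3\chi^2_{d'-j}$ for independent chi-square variables. Chernoff's bound with parameter $1/4$ shows that this is at most
$$2^{j/2}(5/2)^{-(d'-j)/2}\le e^{-d'/4}.$$
By data processing, $\mathbb P(A)\le(\mathrm{KL}+\log2)/\log(1/\tilde{\mathbb P}(A))\le1/2$. Some fixed $\omega$ therefore satisfies the theorem. The corollary follows from $\Delta\ge\Lambda n\gamma/2$. □

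### 3.2 Pseudo maximum-likelihood based lower bound

The pseudo-MLE solves $\sum_{s<t}(Y_s-\mu(x_s^T\hat\theta))x_s=0$. It is argued in [1] that this estimator loses a power of $T$ on a flat link. With changing arms it can fail completely, even for the sigmoid.

Say that an algorithm *follows the pseudo-MLE* if it plays $x$ from $\{x,-x\}$ whenever $\hat\theta$ exists, is unique, has norm at most $R$ and satisfies $x^T\hat\theta>0$. The algorithm of [2] does so, because it gives both arms the same bonus.

**Theorem 3.** *Let $\mu=\tanh$ and $d=2$. For all large $T$ divisible by $21$ there is a problem with $R=T$, symmetric arm sets and $|\xi_t|=1$ on which every algorithm that follows the pseudo-MLE has regret at least $T/25$ with probability at least $1/7$.*

*Proof.* Let $N=10T/21$, $\theta_*=(N,1)$ and $x=(1/N,-1/2)$, so that $x^T\theta_*=1/2$. Offer $\{\pm e_1\}$ for $N$ rounds, then $\{\pm e_2\}$ for $N$ rounds, and then $\{\pm x\}$ for $N/10$ rounds. The noise consists of independent uniform signs.

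Multiply each reward by the sign of the arm played, and let $\bar Y_1,\bar Y_2$ be the averages over the first two groups. By the central limit theorem, the event
$$0\le\bar Y_1\le1-N^{-1/2},\qquad 0.7\le\bar Y_2\le0.8$$
has limiting probability above $0.15$. During the third group, the estimating equation reads
$$\tanh\hat\theta_1=\bar Y_1+z/N,\qquad\tanh\hat\theta_2=\bar Y_2-z/2,$$
where $Nz$ is the sum of the residuals of the third group so far.

Residuals are bounded by $3$, so $|z|\le0.3$. On the event above, the intermediate value theorem in $z$ gives a solution. It is unique because the equation is the gradient of a strictly convex function. It satisfies $\hat\theta_1=O(\log N)$ and $0.55\le\hat\theta_2\le2$. Hence $x^T\hat\theta<0$ throughout the third group, and each of these rounds costs $2\tanh(1/2)$. □

On the same problem, Theorem 4 below gives regret $O(\sqrt T\log T)$.

## 4 Upper bounds

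**Restrictions** For the main theorem we assume that

- the link is odd and the arm sets are symmetric;
- $|Y_t|\le B$ for a known $B\ge1$;
- $\Lambda\ge\Lambda_n(\mu)$ is finite, where $n=\lceil12\sqrt d\rceil$.

Sub-Gaussian noise and general arm sets are reduced to this case in the corollaries.

**Algorithm** Given $\delta\in(0,1)$ and a resolution $\varepsilon>0$, put
$$D=d+\log(3T/\delta),\qquad H=\log(e+R^2T/\varepsilon^2).$$
Start the first epoch with $\theta=0$, $V=I/(4R^2)$ and $\eta=1/(1000\Lambda BD)$. In each round:

1. Play $x\in\arg\max_{x\in\mathcal X_t}\big(x^T\theta+\|x\|_{V^{-1}}\big)$ and observe $Y$. Put $a=x^T\theta$ and $w=\|x\|_{V^{-1}}$. If $w\le\varepsilon$, the round is *idle* and nothing is updated. Otherwise it is *active*.
2. From the bonus $G=\mu(a+w)-\mu(a)$ and the residual $r=Y-\mu(a)$, compute
$$P=\eta(2G-r),\qquad Q=10\Lambda\eta r,\qquad Z=32D(P^2+Q^2).$$
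3. Replace $(\theta,V)$ by
$$\theta^+=\theta+Q\,\frac{V^{-1}x}{w},\qquad V^+=\Big(1-\frac{\eta G+Z}{2d}\Big)V+(P-Z)\frac{xx^T}{w^2}.$$
4. If the sum of $Z$ over the current epoch has reached $dH$, halve $\eta$, reset $\theta$ and $V$, and begin a new epoch.

The Sherman–Morrison formula updates $V^{-1}$ in $O(d^2)$ operations. Step 1 is the usual optimistic rule [3, 4]. Step 3 is related to ellipsoid methods for pricing [18], online Newton steps for GLBs [19], and Newton methods with noisy Hessians for convex bandits [20].

**Results**

**Theorem 4.** *With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le C\Lambda\sqrt{dDH\sum_{t\le T}\sigma_t^2}+C\Lambda(\Lambda+B)\,dDH+\sum_{t\le T}\big(\mu(y_t^*)-\mu(y_t^*-2\varepsilon)\big).$$
*For every convex-concave link one may take $\Lambda=1$. If $\mu$ is $k$-Lipschitz and $\varepsilon=1/(kT)$, the last sum is at most $2$.*

The first consequence answers the question of [1].

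**Corollary 4.1.** *Let $\mu$ be convex-concave and $k$-Lipschitz, and let the arm sets be symmetric. Assume $kR\ge1$ and $2\le T\le e^d$. Suppose either that $|Y_t|\le1$, or that the noise is conditionally $1$-sub-Gaussian and $T\ge d^3\log(kRT)$. Then the algorithm achieves*
$$\mathbb E\,\mathrm{Reg}(T)\le Cd\sqrt{T\log(kRT)}.$$
*Under the further assumptions of Theorem 1, the minimax regret for $\mu$ with Gaussian noise is thus at most an absolute constant times that of the linear link with slope $k$.*

For logistic bandits we obtain the leading term of [10, 11]. There is no $\kappa$, and $R$ appears only inside a logarithm.

**Corollary 4.2.** *Consider Bernoulli rewards with mean $s(y_t)$, where $s(y)=1/(1+e^{-y})$, and symmetric arm sets. With $H=\log(e+R^2T^3)$ and probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le C\sqrt{dDH\sum_{t\le T}\dot s(y_t^*)}+C\,dDH.$$

**Corollary 4.3.** *Let the arm sets be arbitrary and $|Y_t|\le B$. Let $\mu$ be $k$-Lipschitz on $[-R,R]$, not necessarily odd. Suppose that $\Lambda\ge1$ and $\dot\mu(y')\le\Lambda\dot\mu(y)$ for all points of differentiability $y\le y'$ in this interval. Then the bound of Theorem 4 is achievable with $\varepsilon=1/(kT)$. One may always take $\Lambda=\kappa$, and one may take $\Lambda=1$ if $\mu$ is concave on $[-R,R]$.*

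**Remark 1.** Let $\mu$ be convex-concave and $y_t^*\ge\gamma>0$ for all $t$. With $\varepsilon=\gamma/(2T)$, concavity bounds the last sum in Theorem 4 by $1$. No Lipschitz constant is then needed. In the setting of [1], the unit ball with $\|\theta_*\|=1$, the bound does not depend on the link at all.

**Remark 2.** The link $\operatorname{sign}(y)\min\{|y|,1\}^p$ with $p\ge1$ satisfies $\dot\mu(a+ns)\le n^{p-1}\dot\mu(a+s)$, so $\Lambda_n\le n^{p-1}$. Theorem 4 gives regret $\tilde O(d^{(p+1)/2}\sqrt T)$. Corollary 2.1, with $a=0$ and $h^{2p}=d/(8T)$, matches this up to logarithms when $R\ge3$, $T\ge d^{p+1}$ and $d\ge4000\log T$.

**Proofs** We drop the round index where possible. Define
$$\Phi=\|\theta_*-\theta\|_V^2,\qquad \Phi^+=\|\theta_*-\theta^+\|^2_{V^+}.$$
In an active round, also define
$$u=\frac{y_t-a}{w},\qquad m=\mu(y_t)-\mu(a)=\mathbb E_t r,$$
$$S=P^2+Q^2,\qquad W=P-\tfrac12\eta G,\qquad L=Pu^2-2Qu.$$
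Monotonicity gives $um\ge0$, and Cauchy–Schwarz gives $u^2\le\Phi$. Symmetry gives $a\ge0$, since otherwise $-x$ would have a larger index in step 1. This is the only use of symmetry.

We need two deterministic lemmas, which are proved in the appendix.

**Lemma 5.** *If $|u|\le1$, then $u^2G\le9\Lambda um+G/(9d)$.*

**Lemma 6.** *The following hold in every active round.*

*(a) $Z\le\sqrt S\le1/(32D)$ and $|W|\le\frac32\sqrt S$. The matrix $V^+$ is positive definite, and $\operatorname{tr}V^+\le\operatorname{tr}V+1/(16\varepsilon^2)$.*

*(b) $\log\det V^+-\log\det V\ge W-2Z$.*

*(c) If $\Phi\le1$, then $|L|\le1/(8D)$ and $\Phi^+\le\Phi+\frac14$. If $\frac12\le\Phi\le1$, then*
$$\Phi^+-\Phi\le L-4DL^2-\frac{\eta G}{4d}.$$

We use one concentration fact three times. Suppose that $\zeta_t$ is adapted and $\mathbb E_te^{\zeta_t}\le1$. By Ville's inequality and a union bound over starting times, with probability at least $1-Te^{-D}\ge1-\delta/3$,
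$$\sum_{t\in I}\zeta_t\le D\qquad\text{for every interval }I\subset\{1,\dots,T\}.\tag{2}$$
In each application we set $\zeta_t=0$ in idle rounds. We also use $e^{z-z^2}\le1+z$ for $|z|\le1/2$.

**Step 1: the ellipsoid contains $\theta_*$**

**Lemma 7.** *With probability at least $1-\delta/3$, $\Phi_t\le1$ for all $t\le T$.*

*Proof.* Consider an active round with $\frac12<\Phi\le1$. By Lemma 5 and $-u^2m\le um$,
$$\mathbb E_tL=\eta\big(2u^2G-u^2m-20\Lambda um\big)\le\frac{2\eta G}{9d}\le\frac{\eta G}{4d}.$$
Lemma 6(c) now gives
$$\mathbb E_te^{4D(\Phi^+-\Phi)}\le e^{-D\eta G/d}\,(1+4D\,\mathbb E_tL)\le1.$$
So (2) applies to $\zeta_t=4D(\Phi_t^+-\Phi_t)\mathbf 1\{\frac12<\Phi_t\le1\}$.

Every epoch starts with $\Phi\le\frac14$. Suppose that $t+1$ is the first time with $\Phi_{t+1}>1$, and let $s\le t$ be the last time with $\Phi_s\le\frac12$. There is no reset in rounds $s,\dots,t$, and $\Phi_{s+1}\le\frac34$ by Lemma 6(c). Therefore
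$$\sum_{i=s+1}^t\zeta_i=4D(\Phi_{t+1}-\Phi_{s+1})>D,$$
which contradicts (2). □

**Step 2: the determinant bounds the regret of an epoch**

Put $g=\frac32G-m$, so that $\mathbb E_tW=\eta g$. If $\Phi\le1$, optimism gives $y_t\le y_t^*\le a+w$. It follows that $m\le G$ and
$$\mathrm{Reg}_t\le G-m\le g,\qquad G\le2g,\qquad|m|\le2g.\tag{3}$$
In the next two lemmas, unlabelled sums run over the active rounds of one epoch.

**Lemma 8.** *With probability at least $1-\delta/3$, every epoch satisfies $\sum g\le6dH/\eta$.*

*Proof.* By Lemma 6(a), $|DW|\le\frac12$. Hence
$$\mathbb E_te^{-DW-D^2W^2}\le1-D\eta g\le e^{-D\eta g}.$$
Apply (2) to $\zeta_t=D(\eta g-W)-D^2W^2$. Since $DW^2\le Z$, we obtain
$$\eta\sum g\le\sum W+\sum Z+1.$$

The trace bound in Lemma 6(a) and the AM–GM inequality show that $\log\det(4R^2V^+)\le dH$ after every update. At the start of the epoch, $\log\det(4R^2V)=0$. Summing Lemma 6(b) therefore gives $\sum W\le dH+2\sum Z$.

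The stopping rule ensures $\sum Z\le dH+\frac1{32}$. Combining the three inequalities with $dH\ge1$ proves the claim. □

**Step 3: the step size does not become too small**

Write $\Sigma=\sum_{t\le T}\sigma_t^2$.

**Lemma 9.** *With probability at least $1-\delta$, the conclusions of Lemmas 7 and 8 hold, and every completed epoch has*
$$\frac1\eta\le C\Lambda^2D+C\Lambda\sqrt{\frac{D\Sigma}{dH}}.$$

*Proof.* Since $0\le4DZ\le1$, we have $\mathbb E_te^{4DZ}\le1+8D\,\mathbb E_tZ$. Apply (2) to $\zeta_t=4D(Z-2\mathbb E_tZ)$, and intersect with the events of Lemmas 7 and 8. A completed epoch then satisfies
$$dH\le\sum Z\le2\sum\mathbb E_tZ+\tfrac14,$$
so $\sum\mathbb E_tZ\ge dH/3$.

On the other hand, (3) together with $G\le1$ and $|m|\le2$ gives
$$\mathbb E_tZ=32D\eta^2\Big((2G-m)^2+100\Lambda^2m^2+(1+100\Lambda^2)\sigma_t^2\Big)\le CD\Lambda^2\eta^2(g+\sigma_t^2).$$
By Lemma 8,
$$dH\le CD\Lambda^2\big(\eta\,dH+\eta^2\Sigma\big).$$
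One of the two terms on the right is at least $dH/2$. Solving for $1/\eta$ in each case gives the claim. □

*Proof of Theorem 4.* Work on the event of Lemma 9. In an idle round, $y_t^*\le a+w\le y_t+2\varepsilon$. These rounds are covered by the last sum in the theorem.

Let $\eta_{\rm last}$ be the step size of the last epoch. Since the step size halves between epochs, (3) and Lemma 8 bound the regret of all active rounds by $12dH/\eta_{\rm last}$. Either $1/\eta_{\rm last}=1000\Lambda BD$, or $2\eta_{\rm last}$ is the step size of a completed epoch and Lemma 9 applies. Both cases give the stated bound. □

For unbounded noise we need one more lemma, also proved in the appendix.

**Lemma 10.** *Let the noise be conditionally $\sigma$-sub-Gaussian. Run the algorithm with rewards clipped to $[-B,B]$, where $B=1+2\sigma\sqrt{\log(3T/\delta)}$. Then the bound of Theorem 4, with $\sigma^2T$ in place of $\sum\sigma_t^2$, holds with probability at least $1-2\delta$.*

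*Proof of Corollary 4.1.* Take $\Lambda=1$, $\delta=1/T$ and $\varepsilon=1/(kT)$. Then $D\le5d$ and $H\le C\log(kRT)$. The failure event contributes at most $4$ to the expected regret.

For bounded rewards, use $\mathrm{Reg}(T)\le2T$ and $\min\{T,d^2H\}\le d\sqrt{TH}$ to absorb the additive term. For sub-Gaussian noise, use Lemma 10. There $B\le C\sqrt d$, so the additive term is at most $Cd^{5/2}H\le Cd\sqrt{TH}$. □

*Proof of Corollary 4.2.* Rescale the rewards to $\pm1$, which makes the link $\mu(y)=\tanh(y/2)$. Then
$$\sigma_t^2=1-\mu(y_t)^2\le4\dot s(y_t^*)+2\,\mathrm{Reg}_t.$$
Insert this into Theorem 4 with $\Lambda=B=1$ and $\varepsilon=1/T$, and solve the resulting quadratic inequality. □

*Proof of Corollary 4.3.* We simulate a symmetric problem in dimension $d+1$. Its arms are $\pm(x,1)/\sqrt2$ for $x\in\mathcal X_t$, its parameter is $\sqrt2(\theta_*,R)$, and its link is
$$\nu(z)=\tfrac12\operatorname{sign}(z)\Big(\mu\big(\min\{|z|,2R\}-R\big)-\mu(-R)\Big).$$
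When the algorithm requests $\pm(x,1)/\sqrt2$, play $x$ and report $\pm(Y-\mu(-R))/2$. This report has the correct mean, and the true regret is at most twice the simulated regret.

Among $n$ consecutive increments of $\nu$ of equal length in $[0,\infty)$, each is at most $\Lambda$ times the first. Hence $\Lambda_n(\nu)\le\Lambda$ for every $n$, and Theorem 4 applies. □

## 5 Discussion

On symmetric arm sets, a convex-concave link costs at most an absolute factor over the linear link. For other links, the cost comes from a slope that *increases* on the way to the optimum. A slope that is merely small costs nothing.

Step 1 of the algorithm is the same optimization as in optimistic linear bandits, and it can be hard for implicitly described arm sets. For convex-concave Lipschitz links, the cross-polytope relaxation of [3] avoids it. Maximizing the $2d$ linear functions given by $\theta\pm\sqrt d\,V^{-1/2}e_i$, and flipping the sign of the best arm if necessary, gives $a\ge0$ and $y_t^*\le a+\sqrt d\,w$. Then $\mathrm{Reg}_t\le\sqrt d\,G-m\le3\sqrt d\,g$, so the regret bound grows by a factor $O(\sqrt d)$.

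The comparison with the linear link has three limits.

- It concerns the worst case over arm sets and holds up to an absolute factor. We do not prove the factor one, nor a comparison for each individual arm set.
- For a fixed arm set the linear rate has no logarithm [7], while our bound keeps $\sqrt{\log(kRT)}$. For $T>e^d$, our bound on the expected regret loses a further factor $\sqrt{\log(T)/d}$.
- The link must be known.

## 6 Appendix

*Proof of Lemma 5.* If $|u|<4/n$, then $u^2\le1/(9d)$ and the claim holds. It also holds if $G\le|m|$. So assume $|u|\ge4/n$ and $G>|m|$.

Let $y=a+uw$. If $y\ge0$, let $I$ be the interval between $a$ and $y$. If $y<0$, let $I=[0,\max\{a,|y|\}]$. In the second case $a+|y|=|u|w$, and $|m|=\mu(a)+\mu(|y|)$ because $\mu$ is odd. In both cases:

- $I\subset[0,\infty)$ has length at least $|u|w/2$;
- $\mu$ increases by at most $|m|$ over $I$;
- every $b\in I$ satisfies $b\ge a-w$ and $\mu(b)\le\mu(a)+|m|$.

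Put $h=2w/n$. The interval $I$ contains at least $\lfloor|u|n/4\rfloor\ge|u|n/8$ non-overlapping intervals $[b,b+h]$. By (1), each of them satisfies
$$\mu(b+h)-\mu(b)\ge\frac{\mu(b+2w)-\mu(b)}{\Lambda n}\ge\frac{G-|m|}{\Lambda n}.$$
Summing gives $8\Lambda|m|\ge|u|(G-|m|)$, and hence $|u|G\le9\Lambda|m|$. Multiplying by $|u|$ finishes the proof. □

*Proof of Lemma 6.* Since $a\ge0$, we have $0\le G\le1$. Also $|r|\le2B$. Thus
$$\sqrt S\le21\Lambda B\eta\le\frac1{32D},\qquad Z=32DS\le\sqrt S.$$
The identity $2\eta G=P+Q/(10\Lambda)$ gives $\eta G\le\sqrt S$, so $|W|\le\frac32\sqrt S$. Write $\alpha=P-Z$ and $\rho=(\eta G+Z)/(2d)$. Then
$$|\alpha|\le2\sqrt S\le\tfrac1{16},\qquad0\le\rho\le\sqrt S/d,\qquad|\alpha-\rho|\le3\sqrt S.$$

(a) The vector $V^{-1/2}x/w$ has unit length. So $V^{-1/2}V^+V^{-1/2}$ has the eigenvalue $1-\rho$ with multiplicity $d-1$, and the eigenvalue $1+\alpha-\rho$. Both are positive. The trace bound follows from $\rho\ge0$, $\|x\|\le1$ and $w>\varepsilon$.

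(b) Apply $\log(1+z)\ge z-z^2$ to these eigenvalues. The log-determinant increases by at least
$$\alpha-d\rho-d\rho^2-(\alpha-\rho)^2\ge W-\tfrac32Z-10S\ge W-2Z.$$

(c) Expanding the update gives
$$\Phi^+=(1-\rho)(\Phi-2Qu+Q^2)+\alpha(u-Q)^2.$$
Since $|u|\le1$, it follows that
$$\Phi^+-\Phi=L-Zu^2-\rho\Phi+Q^2+(\alpha-\rho)(Q^2-2Qu)\le L-Zu^2-\rho\Phi+8S.$$
By Cauchy–Schwarz, $L^2\le5u^2S$. This gives $|L|\le1/(8D)$ and $4DL^2\le Zu^2$. In particular, $\Phi^+-\Phi\le|L|+8S\le\frac14$. If $\Phi\ge\frac12$, then $D\ge d$ implies
$$\rho\Phi\ge\frac{\eta G+Z}{4d}\ge\frac{\eta G}{4d}+8S,$$
which proves the last claim. □

*Proof of Lemma 10.* Let $\pi=\delta/(2T)$ and $M=B-1$. Conditionally on the past, $|\xi_t|>M$ has probability at most $\pi^2$. Let $A_t$ be the union of this event with an independent event of probability $\pi$. Then $A_t$ has conditional probability between $\pi$ and $2\pi$. By Cauchy–Schwarz,
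$$\big|\mathbb E_t[\xi_t\mathbf 1_{A_t}]\big|=(1-\pi)\big|\mathbb E_t[\xi_t\mathbf 1\{|\xi_t|>M\}]\big|\le\sigma\pi.$$

On $A_t$, replace $\xi_t$ by $\mathbb E_t[\xi_t\mid A_t]$, which has absolute value at most $\sigma\le M$. The modified noise is centered, is bounded by $M$, and has variance at most $\sigma^2$. Theorem 4 therefore applies to the run with the modified noise. That run coincides with the actual one unless some $A_t$ occurs, and this has probability at most $2\pi T=\delta$. □
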